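# Minimax Rates for Hölder Densities under Biased Sampling with an Arbitrary Known Weight and Support

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density on a known Borel subset of $\mathbb R^d$ is to be estimated from a sample biased by a known positive weight $\omega$. The density lies in a Hölder ball of any order $s>0$ and below a multiple of a given density $\phi$ of the same smoothness. We determine the minimax integrated $L^p$ risk, $1\le p<\infty$, at every sample size, up to constants that depend only on $d$, $s$, $p$ and the radius of the class. It is attained by an asymmetric kernel estimator whose signed kernel is built from the support, $\omega$, $\phi$ and $s$. On a support satisfying a measure density condition, the mean integrated squared error has the classical order $n^{-2s/(2s+d)}$ if and only if $(\phi/\omega)^{2s/(2s+d)}$ is integrable. To guarantee this order on every bounded support, the sharp exponent is $2s/d$. The main tool is a covering theorem of Whitney type. It also gives, up to constants, the minimax risk of Hölder regression with Gaussian errors under an arbitrary covariate shift with known design law.

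**Keywords:** Biased data; minimax risk; asymmetric kernel; Whitney covering; covariate shift

## 1. Introduction

Under biased sampling, the observations have a density proportional to $\omega f$, where $\omega$ is known and $f$ is the density of interest. Cox (1969) estimated the distribution function in the length-biased case $\omega(x)=x$. Kernel estimators of $f$ were given by Bhattacharyya et al. (1988), Jones (1991) and, in several variables, Ahmad (1995). To avoid their boundary bias, Kakizawa (2023) used asymmetric kernels in the sense of Chen (2000), which live on the support of $f$ and change shape with the location. He obtained a mean integrated squared error (MISE) of order $n^{-4/5}$ for length-biased data, under conditions that include boundedness of $f(x)/x$. He also suggested extending the method to general weights and higher dimensions.

This raises two questions. Given a support and a weight, what is the smallest attainable MISE? Can a kernel of varying shape always attain it?

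Answers are known when the weight or the support has a prescribed form. Wu and Mao (1996) studied minimax kernels for biased data. Efromovich (2004) found the exact asymptotic minimax MISE on an interval on which $\omega$ is bounded away from zero and infinity. Isolated zeros of a univariate regression design were treated by Gaïffas (2005) and Antoniadis et al. (2014), and direct data on the line by Juditsky and Lambert-Lacroix (2004). Bertin and Klutchnikoff (2026) obtained pointwise rates on several kinds of singular domain.

Irregular designs have mostly been studied under the name of covariate shift. The rates of Kpotufe and Martinet (2021), Pathak et al. (2022) and Schmidt-Hieber and Zamolodtchikov (2024) are expressed through masses of balls, for smoothness at most one; see also Zamolodtchikov (2026). Variational descriptions of the minimax risk are available for ellipsoids (Pathak et al. (2024)) and, up to a logarithmic factor in Gaussian models, for ellitopes (Juditsky and Nemirovski (2018)).

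This paper answers both questions, up to constant factors, for Hölder classes of every order in every dimension. The support and the weight need only be measurable. The minimax integrated risk is the integral of the best pointwise error bound for a kernel estimator, plus one term for the unknown normalizing constant (Theorem 1). From this we derive sharp conditions for biasing to preserve the classical rate (Theorems 2 and 3). The method also gives the minimax regression risk for every pair of design and target measures (Theorem 4).

The upper bound uses the classical theory of linear functionals (Donoho and Liu (1991), Donoho (1994)). The new part is the lower bound, which shows that all the pointwise worst cases can be realized by a single prior. In translation-invariant problems this is done with disjoint copies of one perturbation (Assouad (1983), Low (1993)). For general weights and $s>1$, we replace that construction by a covering theorem (Theorem 5).

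The proof of Theorem 5 borrows from the work on Whitney's extension problem by Fefferman (2005), Fefferman and Klartag (2009) and Carruth et al. (2020). From there we take the convex sets of Taylor polynomials, their comparison with dilated balls, and the idea that only boundedly many scales matter at each point. No extension theorem is used. In place of the inductions in those papers we use a determinant inequality (Lemma A1).

Section 2 defines the estimator, and Section 3 lists the assumptions. The results are stated in Section 4 and illustrated in Section 5, and Section 6 discusses their limits. The proofs are in the appendices.

We write $B(x,r)$ for an open ball, $|E|$ for Lebesgue measure, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, where $\Omega$ is the support. Given $s>0$, put
$$m=\lceil s\rceil-1,\qquad \gamma=s-m\in(0,1],\qquad \theta=\frac{2s}{2s+d}.$$
The space $C^s=C^s(\mathbb R^d)$ has the norm
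$$\|g\|_{C^s}=\max\Big\{\max_{|\alpha|\le m}\sup_x|\partial^\alpha g(x)|,\ \max_{|\alpha|=m}\sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^\gamma}\Big\}.$$
The letters $c,C$ denote positive constants that may change from line to line.

## 2. Preliminaries

### 2.1. Weighted Density

Let $f$ be a probability density on $\Omega\subset\mathbb R^d$. We observe independent $Y_1,\dots,Y_n$ with density
$$\frac{\omega(y)f(y)}{\mu},\quad y\in\Omega,\qquad\text{where }\mu=\int_\Omega\omega f\text{ is unknown}.$$
Fix $\phi\in C^s$ whose restriction to $\Omega$ is a positive density, and set
$$\|g\|_\phi=\max\Big\{\|g\|_{C^s},\ \sup_\Omega\frac{|g|}{\phi}\Big\},\qquad 
\mathcal F=\Big\{f:\ \|f\|_\phi\le L,\ f\ge0\text{ on }\Omega,\ \int_\Omega f=1\Big\}.$$
If $|\Omega|\le1$ and $\phi$ is constant, then $\mathcal F$ is the ordinary Hölder ball of densities. Other envelopes describe tails and zeros, for instance $\phi(x)=xe^{-x}$ on $(0,\infty)$. The minimax risk is
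$$R_{n,p}=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|_p^p,$$
where the infimum is over all estimators. Thus $R_{n,2}$ is the minimax MISE.

Since the scale of $\omega$ is immaterial, we take $\int_\Omega\omega\phi=1$. We write
$$\psi=\frac{\phi}{\omega},\qquad \nu(dx)=\frac{dx}{\psi(x)}\quad\text{on }\Omega.$$

### 2.2. Local Difficulty of the Problem

The usual analysis chooses a bandwidth $h$ at $x$ by balancing $h^s$ against $\{n\nu(B(x,h))\}^{-1/2}$. For $s>1$ this can be misleading. Suppose that $\nu$ is concentrated near a hypersurface $\{g=0\}$, where $g\in C^s$ and $\nabla g\ne0$. A perturbation by $g$ is then hard to detect, yet its size at distance $t$ from the hypersurface is of order $t$ rather than $t^s$. A least favorable perturbation may therefore extend far beyond the bandwidth, and those for different points may overlap at many scales. The following moduli allow for this.

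**Definition 1.** Let $\|g\|_{(n)}^2=\|g\|_\phi^2+n\int g^2d\nu$, and
$$\rho_n(x)=\sup\{g(x):\|g\|_{(n)}\le1\},\qquad \kappa_n=\sup\Big\{\int_\Omega g:\|g\|_{(n)}\le1\Big\}.$$

Clearly $\rho_n\le\phi$ on $\Omega$, and $\kappa_n\le\|\rho_n\|_1$.

### 2.3. An Asymmetric Kernel Estimator

Let $G_x$ and $G_*$ maximize, respectively,
$$2g(x)-\|g\|_{(n)}^2\qquad\text{and}\qquad 2\int_\Omega g-\|g\|_{(n)}^2.$$
These concave problems do not involve the data. Existence and measurability of the solutions are shown in Lemma B1. Define the kernel $k_n(y;x)=nG_x(y)/\psi(y)$ for $y\in\Omega$, and put
$$T_x=\frac1n\sum_{i=1}^n\frac{k_n(Y_i;x)}{\omega(Y_i)}=\sum_{i=1}^n\frac{G_x(Y_i)}{\phi(Y_i)},\qquad T_*=\sum_{i=1}^n\frac{G_*(Y_i)}{\phi(Y_i)}.$$
The estimator $\hat f_n(x)$ is $T_x/T_*$ truncated to $[0,L\phi(x)]$, with $\hat f_n=0$ if $T_*\le0$. It has the ratio form used by Jones (1991) and Kakizawa (2023), and $T_*$ takes the place of the average of the $1/\omega(Y_i)$.

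## 3. Assumptions

The following two conditions are assumed in all statements about densities.

**W.** $\Omega\subset\mathbb R^d$ is a Borel set of positive, possibly infinite, measure. The weight $\omega:\Omega\to(0,\infty)$ is Borel.

**F.** $\phi\in C^s$, $\phi>0$ on $\Omega$, $\int_\Omega\phi=\int_\Omega\omega\phi=1$, and $L\ge2\max\{1,\|\phi\|_{C^s}\}$.

The next condition is needed only for the upper bound in Theorem 2.

**S.** There is $c_\Omega>0$ such that $|\Omega\cap B(x,h)|\ge c_\Omega h^d$ for all $x\in\Omega$ and $0<h\le1$.

Orthants and bounded Lipschitz domains satisfy S.

## 4. Main Results

### 4.1. The Minimax Risk

**Theorem 1.** *Suppose that W and F hold, and let $1\le p<\infty$. There are $c,C>0$, depending only on $d,s,p,L$, such that for every $n\ge1$,*
$$c\int_\Omega(\rho_n+\kappa_n\phi)^p\ \le\ R_{n,p}\ \le\ \sup_{f\in\mathcal F}E_f\|\hat f_n-f\|_p^p\ \le\ C\int_\Omega(\rho_n+\kappa_n\phi)^p.$$

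**Remark 1.** (i) Because the constants are uniform, $\Omega$, $\omega$ and $\phi$ may vary with $n$.

(ii) If $|\Omega|<\infty$, then $\kappa_n\|\phi\|_p\le(L|\Omega|)^{1-1/p}\|\rho_n\|_p$. Hence $R_{n,p}\asymp\int_\Omega\rho_n^p$, with constants that also depend on $|\Omega|$. On an unbounded support the term $\kappa_n$ can dominate (Example 3).

(iii) The passage from pointwise to integrated risk does not follow from convexity of the class. For an $L^2$-Sobolev ball with $s>d/2$ and direct data, the pointwise minimax squared error has order $n^{-(2s-d)/(2s)}$, which is larger than the minimax MISE $n^{-\theta}$.

### 4.2. When Biasing Preserves the Classical Rate

**Theorem 2.** *Suppose that W, F and S hold, and let $I=\int_\Omega(\phi/\omega)^\theta\in(0,\infty]$. Then*
$$cI\le\liminf_{n\to\infty}n^\theta R_{n,2}\le\limsup_{n\to\infty}n^\theta R_{n,2}\le CI,$$
*where $c=c(d,s,L)$ and $C=C(d,s,L,c_\Omega)$. In particular, $R_{n,2}=O(n^{-\theta})$ if and only if $I<\infty$. The first inequality does not require S.*

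Without S, the critical exponent rises from $2s/(2s+d)$ to $2s/d$.

**Theorem 3.** *(i) Suppose that W and F hold and that $\Omega$ is bounded. Then, for every $n\ge1$,*
$$R_{n,2}\le Cn^{-\theta}\Big\{\int_\Omega(\phi/\omega)^{2s/d}\Big\}^{1-\theta},$$
*where $C$ depends only on $d,s,L$ and the diameter of $\Omega$.*

*(ii) Let $w:(0,1)\to(0,\infty)$ be nondecreasing, with $\int_0^1w=1$ and $\int_0^1w^{-2s/d}=\infty$. There are a bounded Borel set $\Omega$ of measure one and a weight $\omega$ on it, equimeasurable with $w$, such that*
$$\limsup_{n\to\infty}n^\theta R_{n,2}=\infty\qquad\text{for }\phi=1\text{ and every }L\ge2.$$

### 4.3. Regression under Covariate Shift

Let $P$ be a Borel probability measure on $\mathbb R^d$. We observe independent pairs $(Y_i,U_i)$, where $Y_i\sim P$ and $U_i=g(Y_i)+\xi_i$, with $\xi_i\sim N(0,1)$ independent of $Y_i$. Define $\rho_n^P(x)$ and $G_x^P$ as in Section 2, with $\|g\|_{(n)}^2$ replaced by $\|g\|_{C^s}^2+n\int g^2dP$.

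**Theorem 4.** *For every $P$, every $\sigma$-finite Borel measure $Q$, every $1\le p<\infty$ and every $n\ge1$,*
$$\inf_{\hat g}\sup_{\|g\|_{C^s}\le1}E\int|\hat g-g|^p\,dQ\ \asymp\ \int(\rho_n^P)^p\,dQ,$$
*with constants depending only on $d,s,p$. The upper bound is attained by $\hat g(x)=\sum_iG_x^P(Y_i)U_i$, which depends on $P$ and $s$ but not on $Q$ or $p$. If $P$ is carried by $[0,1]^d$, then*
$$\int(\rho_n^P)^{2+d/s}\,dP\le C(d,s)/n.$$

**Remark 2.** Taking $Q$ to be a point mass identifies $\rho_n^P(x)^p$ as the order of the pointwise minimax risk. So the minimax operation and the integral commute, up to constants. If $P$ is carried by the unit cube, the last inequality and Hölder's inequality give a squared $L^2(Q)$ risk of order at most $n^{-\theta}$ whenever $dQ/dP\in L^{1+2s/d}(P)$.

### 4.4. The Covering Theorem

Call a nonempty symmetric convex subset $\mathcal G$ of the unit ball of $C^s$ *solid* if $u\in\mathcal G$ whenever $\|u\|_{C^s}\le1$ and $|u|\le|g|$ on $\mathbb R^d$ for some $g\in\mathcal G$.

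**Theorem 5.** *Let $\mathcal G$ be solid and let $\bar r>0$. There is an at most countable family of functions $g_i\in\mathcal G$ and open balls $B_i$ of radius at most $\bar r$ such that:*

1. *$g_i$ has compact support in $B_i$, and $\sup|g_i|\le C|B_i|^{s/d}$;*
2. *no point belongs to $B_i$ for more than $M$ indices $i$;*
3. *$\sup_{g\in\mathcal G}|g(x)|\le C\max_i|g_i(x)|$ for every $x\in\mathbb R^d$.*

*The constants $C$ and $M\ge1$ depend only on $d,s,\bar r$.*

## 5. Examples

**Example 1 (length and area bias).** Let $\Omega=(0,\infty)$, $s=2$ and $\omega\propto x^a$, with $a=1$ or $2$. By Hölder's inequality,
$$\int_1^\infty(\phi/x^a)^{4/5}\le\Big(\int_1^\infty x^a\phi\Big)^{4/5}\Big(\int_1^\infty x^{-8a}\Big)^{1/5}<\infty.$$
So only the origin matters in Theorem 2. Under length bias the minimax MISE has order $n^{-4/5}$ for every envelope satisfying F. Under area bias it has this order if and only if $\phi(0)=0$.

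**Example 2 (product weights).** Let $\Omega=(0,1)^d$, $\phi=1$ and $\omega\propto(x_1\cdots x_d)^a$, with $a>0$. Then
$$R_{n,2}\asymp\begin{cases}n^{-\theta},&a<1+d/(2s),\\ n^{-\theta}(\log n)^d,&a=1+d/(2s),\\ n^{-(2s+d)/(2s+d+ad)},&a>1+d/(2s).\end{cases}$$
The first line follows from Theorem 2. For the others, let $h=h_n(x)$ solve
$$nh^{2s+d}\prod_j(x_j+h)^a=1.$$
On $\Omega\cap B(x,h)$ we have $\omega\le C\prod_j(x_j+h)^a$, and the reverse inequality holds, with another constant, on a subset of measure at least $ch^d$. Lemma B3 therefore gives $\rho_n\asymp h_n^s$. Note also that
$$cn^{-1/(2s+d)}\le h_n\le\bar h:=n^{-1/(2s+d+ad)}.$$
If $a\theta=1$, then $h_n^{2s}=n^{-\theta}\prod_j(x_j+h_n)^{-1}$, and these two bounds give the second line.

If $a\theta>1$, write $h_n(\bar hu)=\bar h\eta(u)$, where $\eta^{2s+d}\prod_j(u_j+\eta)^a=1$. It suffices to show that $\eta^{2s}$ is integrable on $(0,\infty)^d$. Where exactly $k$ coordinates are at most one, use $u_j+\eta\ge u_j^\lambda\eta^{1-\lambda}$ for those coordinates, with $0<\lambda<1$. This gives
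$$\eta^{2s}\le\prod_{u_j\le1}u_j^{-\lambda b}\prod_{u_j>1}u_j^{-b},\qquad b=\frac{2sa}{2s+d+ka(1-\lambda)}.$$
As $\lambda$ runs from $0$ to $1$, the product $\lambda b$ increases from $0$ to $a\theta>1$. Just before it reaches one, we have $\lambda b<1<b$, which proves integrability.

**Example 3 (the normalizing constant dominates).** Let $\Omega=(0,\infty)$, $\omega\propto e^{-x}$ and $\phi\propto(1+x)^{-a}$ on $\Omega$, with $a>1$. Inequality (B4) below, with $t=n^{-1/2}$, gives $\kappa_n\le C(\log n)^{1-a}$. The reverse bound follows by taking $g=c\phi\,\chi(\cdot-\log n)$, where $\chi$ increases smoothly from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$.

For $x\le\frac12\log n$, Lemma B3 gives $\rho_n^2(x)\le C(e^x/n)^\theta$. Elsewhere we use $\rho_n\le\phi$. Hence $\|\rho_n\|_2^2=O((\log n)^{1-2a})$, whereas
$$R_{n,2}\asymp\kappa_n^2\asymp(\log n)^{2-2a}.$$

## 6. Discussion

Over the classes considered here, no estimator improves on a suitable asymmetric kernel estimator by more than a constant factor, whatever the weight and the support. The kernel may take negative values, although $\hat f_n$ does not, and $\hat f_n$ need not integrate exactly to one.

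We have not identified exact constants or treated the supremum norm. The estimator uses $s$, $\phi$ and $L$, and its regression version uses the design law. The cost of not knowing these quantities, for an arbitrary weight, is not addressed here.

## Appendix A. Proof of the Covering Theorem

### A.1. Taylor Polynomials and Widths

Let $\mathcal P$ be the space of polynomials of degree at most $m$, and let $D=\dim\mathcal P$. Write $J_xg\in\mathcal P$ for the Taylor polynomial of $g$ at $x$. For $r>0$, define a Euclidean norm on $\mathcal P$ by
$$|q|_{x,r}^2=\sum_{|\alpha|\le m}r^{-2(s-|\alpha|)}\{\partial^\alpha q(x)\}^2.$$
By Taylor's formula there is $C_0=C_0(d,s)\ge1$ such that, whenever $|x-y|\le r$,
$$|q|_{x,r}\le C_0|q|_{y,r},\qquad |J_xg-J_yg|_{x,r}\le C_0(|x-y|/r)^\gamma\|g\|_{C^s}.\tag{A1}$$

Let $\sigma\subset\mathcal P$ be bounded, symmetric and convex. Its $j$th Bernstein width $b_j(\sigma;x,r)$ is the supremum of the $b\ge0$ such that
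$$\{q\in W:|q|_{x,r}\le b\}\subset\sigma$$
for some $j$-dimensional subspace $W$. It is positive exactly when $j\le\dim\sigma$. For an ellipsoid it is the $j$th largest semiaxis, by the Courant–Fischer theorem. Since $\gamma\le s-|\alpha|\le s$, we have
$$t^{-s}b_j(\sigma;x,r)\le b_j(\sigma;x,tr)\le t^{-\gamma}b_j(\sigma;x,r),\qquad t\ge1.\tag{A2}$$

The next lemma says that two nested convex sets are comparable once their $j$th widths are comparable at one critical scale for each $j$. The scales may be arbitrarily far apart.

**Lemma A1.** *Let $\sigma'\subset\sigma\subset\mathcal P$ be bounded, symmetric and convex, and let $k=\dim\sigma\ge1$. Suppose that for some $x$, some $0<\delta\le1$ and some $r_1,\dots,r_k>0$,*
$$b_j(\sigma;x,r_j)\le1,\qquad b_j(\sigma';x,r_j)\ge\delta,\qquad j=1,\dots,k.$$
*Then $\sigma\subset C\sigma'$, where $C$ depends only on $d,s,\delta$.*

**Proof.** Both sets span the same space $V$, because $b_k(\sigma';x,r_k)>0$. By John's theorem, a symmetric convex body in $V$ lies between a centered ellipsoid and its dilate by $\sqrt k$. Allowing a factor $2$ because our sets need not be closed, we find centered ellipsoids $E',E$ in $V$ with
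$$E'\subset\sigma'\subset2\sqrt k\,E',\qquad \sigma\subset E\subset2\sqrt k\,\sigma.$$
In a fixed basis of $V$, write $E=\{q^\top Aq\le1\}$ and $E'=\{q^\top A'q\le1\}$. Since $E'\subset E$, we have $A'\succeq A\succ0$.

Let $H_t$ be the matrix of the form $|\cdot|_{x,e^t}^2$ on $V$. Then $0\preceq-\dot H_t\preceq2sH_t$. Moreover $H_t^{-1}\to0$ as $t\to-\infty$, and $H_t\to0$ as $t\to\infty$. Hence the function
$$F(t)=\log\det(A'+H_t)-\log\det(A+H_t)$$
has limits $0$ at $-\infty$ and $\log\det(A^{-1}A')$ at $+\infty$.

The matrix $\Delta_t=(A+H_t)^{-1}-(A'+H_t)^{-1}$ is positive semidefinite, so
$$\dot F(t)=\operatorname{tr}\{\Delta_t(-\dot H_t)\}\le2s\operatorname{tr}(\Delta_tH_t)=2s\sum_{j=1}^k\Big\{\frac{a_j^2}{1+a_j^2}-\frac{(a_j')^2}{1+(a_j')^2}\Big\}.$$
Here $a_j=b_j(E;x,e^t)$ and $a_j'=b_j(E';x,e^t)$ are the semiaxes of the two ellipsoids relative to $H_t$.

The $j$th summand is at most $\min\{a_j^2,(a_j')^{-2}\}$. Put $t_j=\log r_j$. By the hypotheses and (A2),
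$$a_j\le2\sqrt k\,e^{-\gamma(t-t_j)}\quad(t\ge t_j),\qquad a_j'\ge\frac{\delta}{2\sqrt k}\,e^{\gamma(t_j-t)}\quad(t\le t_j).$$
So the summand is at most $4k\delta^{-2}e^{-2\gamma|t-t_j|}$. Integrating over $t\in\mathbb R$ gives
$$\log\det(A^{-1}A')\le\frac{8sk^2}{\gamma\delta^2}.$$
Every eigenvalue of $A^{-1}A'$ is at least one, so each is bounded by the determinant. Thus $A'\preceq C^2A$, and $\sigma\subset E\subset CE'\subset C\sigma'$. ∎

### A.2. Critical Scales

Put $\sigma(x)=\{J_xg:g\in\mathcal G\}$ and $O_j=\{x:\dim\sigma(x)\ge j\}$ for $1\le j\le D$. For $x\in O_j$, (A2) shows that there is a unique $r_j(x)>0$ with
$$b_j(\sigma(x);x,r_j(x))=1.$$
Since $b_j(\sigma(x);x,1)\le\sqrt D$, we have $r_j(x)\le D^{1/(2\gamma)}$.

**Lemma A2.** *There are $\epsilon_0,c_0,c_1\in(0,1)$, depending only on $d$ and $s$, with the following property. For $z\in O_j$ and $r=r_j(z)$, there exist $u_1,\dots,u_j\in\mathcal G$ with $|J_zu_l|_{z,r}\le1$ such that, whenever $|y-z|\le\epsilon_0r$:*

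*(i) the symmetric convex hull $\sigma'$ of $J_yu_1,\dots,J_yu_j$ satisfies $b_j(\sigma';y,r)\ge c_0$;*

*(ii) $y\in O_j$ and $c_1\le r_j(y)/r_j(z)\le1/c_1$.*

**Proof.** Since $b_j(\sigma(z);z,r)=1$, we can choose $u_l\in\mathcal G$ so that $2J_zu_1,\dots,2J_zu_j$ are orthonormal for $|\cdot|_{z,r}$. Define $\epsilon_0$ by $C_0\epsilon_0^\gamma\sqrt D=1/4$. For $v\in\mathbb R^j$, (A1) gives
$$C_0\Big|\sum_lv_lJ_yu_l\Big|_{y,r}\ge\Big|\sum_lv_lJ_yu_l\Big|_{z,r}\ge\frac{|v|}2-C_0\epsilon_0^\gamma\sum_l|v_l|\ge\frac{|v|}4.$$
So the $J_yu_l$ are linearly independent. Also, any combination whose $|\cdot|_{y,r}$ norm is at most $c_0=1/(4C_0\sqrt D)$ has $\sum_l|v_l|\le1$. This proves (i).

Since $\sigma'\subset\sigma(y)$, it follows from (i) and (A2) that $y\in O_j$ and $r_j(y)\ge c_1r_j(z)$, with $c_1=c_0^{1/\gamma}$. If $r_j(y)>r_j(z)$, then $|y-z|\le\epsilon_0r_j(y)$. The same argument, with $y$ and $z$ exchanged, then gives $r_j(z)\ge c_1r_j(y)$. ∎

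### A.3. Proof of Theorem 5

Choose $\epsilon>0$ with $2\epsilon\le\epsilon_0$ and $2\epsilon D^{1/(2\gamma)}\le\bar r$.

*The balls.* We use the standard covering for a slowly varying radius (Hörmander (1990; Section 1.4)). For each $j$, let $Z_j\subset O_j$ be maximal subject to the balls $B(z,c_1\epsilon r_j(z)/2)$, $z\in Z_j$, being disjoint. This set is at most countable. For $x\in O_j$, maximality gives $z\in Z_j$ with
$$|x-z|<c_1\epsilon\max\{r_j(x),r_j(z)\}.$$
Apply Lemma A2(ii) at whichever of $x,z$ has the larger radius. It follows that $|x-z|<\epsilon r_j(z)$. Hence the balls $B(z,\epsilon r_j(z))$ cover $O_j$.

If $x\in B(z,2\epsilon r_j(z))$, then $x\in O_j$ and $c_1\le r_j(x)/r_j(z)\le1/c_1$. Comparing volumes of the disjoint balls shows that, for a given $x$, this happens for at most $C(d,s)$ points $z\in Z_j$.

*The functions.* Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to one on $B(0,\epsilon)$ and compactly supported in $B(0,2\epsilon)$. For $z\in Z_j$ and $r=r_j(z)$, take $u_1,\dots,u_j$ from Lemma A2. For the index $i=(j,z,l)$, put
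$$g_i(y)=C_1^{-1}\chi\Big(\frac{y-z}{r}\Big)u_l(y),\qquad B_i=B(z,2\epsilon r).$$
We have $|J_zu_l|_{z,r}\le1$ and $\|u_l\|_{C^s}\le1$. So $r^{-s}u_l(z+r\,\cdot)$ has bounded $C^s$ norm on the unit ball, and its product with $\chi$ has bounded $C^s$ norm on $\mathbb R^d$.

Scaling back and using $r\le D^{1/(2\gamma)}$, we can choose $C_1=C_1(d,s,\bar r)\ge1$ so that $\|g_i\|_{C^s}\le1$ and $\sup|g_i|\le r^s$. As $|g_i|\le|u_l|$, solidity gives $g_i\in\mathcal G$. There are $D$ values of $j$ and at most $D$ values of $l$, so assertions 1 and 2 hold.

*Domination.* Fix $x$ with $\sigma(x)\ne\{0\}$, the other case being trivial. Let $\sigma'\subset\sigma(x)$ be the symmetric convex hull of all the $J_xg_i$. For each $j\le\dim\sigma(x)$, choose $z\in Z_j$ with $|x-z|<\epsilon r_j(z)$. The corresponding cutoff equals one near $x$. Hence Lemma A2(i) gives $b_j(\sigma';x,r_j(z))\ge c_0/C_1$. By Lemma A2(ii) and (A2),
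$$b_j(\sigma';x,r_j(x))\ge c_1^sc_0/C_1,\qquad\text{while}\qquad b_j(\sigma(x);x,r_j(x))=1.$$
Lemma A1 yields $\sigma(x)\subset C\sigma'$. Evaluating the polynomials at $x$ proves assertion 3. ∎

## Appendix B. Proofs of the Statistical Results

### B.1. Auxiliary Lemmas

**Lemma B1.** *The maximizers $G_x$ and $G_*$ exist and are unique on the support of $\nu$. The map $(x,y)\mapsto G_x(y)$ is continuous on $\mathbb R^d\times\operatorname{supp}\nu$. For $f\in\mathcal F$ and $1\le p<\infty$,*
$$E_f|\mu T_x-f(x)|^p\le C_pL^p\rho_n(x)^p,\qquad E_f|\mu T_*-1|^p\le C_pL^p\kappa_n^p.$$

**Proof.** Let $\ell(g)$ be $g(x)$ or $\int_\Omega g$, and let $N$ be $\rho_n(x)$ or $\kappa_n$ accordingly. A maximizing sequence for $2\ell(g)-\|g\|_{(n)}^2$ is bounded in $\|\cdot\|_\phi$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with its derivatives up to order $m$. The norm is lower semicontinuous along it, and $\ell$ converges because the functions are dominated by $C\phi$ on $\Omega$. So a maximizer $G$ exists, and homogeneity gives $\|G\|_{(n)}=N$.

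Strict convexity of $\int g^2d\nu$ determines $G$ almost everywhere for $\nu$, hence everywhere on $\operatorname{supp}\nu$. If $x_k\to x$, every locally uniform limit point of $G_{x_k}$ is a maximizer for $x$. This proves the continuity.

Compare $G$ with $G\pm tf$ and let $t\downarrow0$. We obtain
$$\Big|\ell(f)-n\int Gf\,d\nu\Big|\le\|G\|_\phi\|f\|_\phi\le LN.$$
Put $\zeta_i=\mu G(Y_i)/\phi(Y_i)$. Since $f\le L\phi$ and $\mu\le L$,
$$\sum_iE\zeta_i=n\int Gf\,d\nu,\qquad \sum_iE\zeta_i^2=\mu n\int G^2\frac f\phi\,d\nu\le L^2N^2,\qquad|\zeta_i|\le LN.$$
For $p\le2$ the result follows. For $p>2$ use Rosenthal's inequality,
$$E\Big|\sum_i(\zeta_i-E\zeta_i)\Big|^p\le C_p\Big\{\Big(\sum_iE\zeta_i^2\Big)^{p/2}+\sum_iE|\zeta_i|^p\Big\}.\qquad∎$$

**Lemma B2.** *Suppose that $\|u_j-\phi\|_\phi\le1/4$ for $j=0,1$, and that $v=u_1-u_0$ satisfies $n\int v^2d\nu\le1/16$. Then $f_j=u_j/\int_\Omega u_j$ belongs to $\mathcal F$. For every Borel set $B\subset\Omega$ and every estimator $\hat f$,*
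$$\sum_{j=0,1}E_{f_j}\int_B|\hat f-f_j|^p\ge\frac12\Big(\frac25\Big)^p\int_B\Big|v-f_0\int_\Omega v\Big|^p.$$

**Proof.** On $\Omega$ we have $\frac34\phi\le u_j\le\frac54\phi$. Hence $\|f_j\|_\phi\le\frac43(\frac L2+\frac14)\le L$, and $f_j\in\mathcal F$.

The square roots of the two sampling densities are the $L^2$ normalizations of $\sqrt{\omega u_0}$ and $\sqrt{\omega u_1}$. Nonzero vectors satisfy $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. So the squared Hellinger distance for one observation is at most
$$\frac{16}3\int_\Omega\omega(\sqrt{u_1}-\sqrt{u_0})^2\le\frac{16}9\int v^2d\nu\le\frac1{9n}.$$
The two laws of the sample therefore have total variation distance at most $1/3$, so their common part has mass at least $1/2$. Next,
$$f_1-f_0=\frac{v-f_0\int_\Omega v}{\int_\Omega u_1},\qquad \int_\Omega u_1\le\frac54.$$
For every sample, one of the two errors in $L^p(B)$ is at least $\frac12\|f_1-f_0\|_{L^p(B)}$. Integrating its $p$th power against the common part of the two laws completes the proof. ∎

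**Lemma B3.** *Let $x\in\Omega$ and $0<h\le1$.*

*(i) If $h^s\le\phi$ on $\Omega\cap B(x,h)$ and $nh^{2s}\nu(B(x,h))\le K$, then $\rho_n(x)\ge c(d,s,K)h^s$.*

*(ii) If $\psi\le V$ on a Borel set $E\subset\Omega\cap B(x,h)$ with $|E|\ge\eta h^d$, where $\eta>0$, then*
$$\rho_n^2(x)\le C(d,s,\eta)\Big\{h^{2s}+\frac V{nh^d}\Big\}.$$

**Proof.** For (i), take a fixed smooth $b$ supported in the unit ball, with $0\le b\le1=b(0)$. Then $g=h^sb((\cdot-x)/h)$ satisfies $\|g\|_{(n)}\le C(d,s,K)$.

For (ii), we use the Remez inequality of Brudnyi and Ganzburg (1973). It bounds the supremum of $|q|$, $q\in\mathcal P$, on a ball by a constant times its supremum on any subset of given positive relative measure. Apply it to the part of $E$ on which $q^2$ is at most twice its mean over $E$. This gives $q(x)^2\le Ch^{-d}\int_Eq^2$.

Now take $q=J_xg$ with $\|g\|_{(n)}\le1$. Then $|q-g|\le Ch^s$ on $E$, and $\int_Eg^2\le V\int g^2d\nu\le V/n$. ∎

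### B.2. Proofs of Theorems 1–4

The set
$$\mathcal G_n=\Big\{g:\ \|g\|_\phi\le1,\ n\int g^2d\nu\le1\Big\}$$
is solid and contains the unit ball of $\|\cdot\|_{(n)}$. Apply Theorem 5 to it, with $\bar r$ defined by $L|B(0,\bar r)|=1/2$. The resulting functions satisfy
$$\rho_n\le C\max_i|g_i|.\tag{B1}$$

**Proof of Theorem 1.** *Upper bound.* If $\mu T_*\ge1/2$, then
$$|\hat f_n(x)-f(x)|\le2|\mu T_x-f(x)|+2L\phi(x)|\mu T_*-1|.$$
If $\mu T_*<1/2$, the inequality still holds, because its left side is at most $L\phi(x)$. Apply Lemma B1 and integrate over $\Omega$.

*Lower bound.* Let $\mathcal I$ be a finite set of indices. For $\tau\in\{-1,1\}^{\mathcal I}$, put
$$u_\tau=\phi+\frac1{8M}\sum_{i\in\mathcal I}\tau_ig_i,\qquad f_\tau=\frac{u_\tau}{\int_\Omega u_\tau}.$$
At most $2M$ of the balls meet any given pair of points. Hence $\|u_\tau-\phi\|_\phi\le1/4$.

Changing $\tau_i$ from $-1$ to $1$ adds $v=g_i/(4M)$ to $u_\tau$, so Lemma B2 applies. By Hölder's inequality and the choice of $\bar r$,
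$$\Big\|f_\tau\int_\Omega g_i\Big\|_{L^p(B_i\cap\Omega)}\le L|B_i|\,\|g_i\|_p\le\frac12\|g_i\|_p.$$
Pair the sign vectors that differ only in coordinate $i$. For every estimator, Lemma B2 gives
$$2^{-|\mathcal I|}\sum_\tau E_{f_\tau}\int_{B_i\cap\Omega}|\hat f-f_\tau|^p\ge c\|g_i\|_p^p.$$
Summing over $i$ and using the bounded overlap, we get $MR_{n,p}\ge c\sum_{i\in\mathcal I}\|g_i\|_p^p$. Let $\mathcal I$ increase to the whole index set. By (B1),
$$R_{n,p}^{1/p}\ge c\|\rho_n\|_p.\tag{B2}$$

Next let $\|g\|_{(n)}\le1$, so that $|g|\le\rho_n$. Apply Lemma B2 with $u_0=\phi$, $v=g/4$ and $B=\Omega$. Taking the supremum over $g$ gives
$$R_{n,p}^{1/p}\ge c\,(\kappa_n\|\phi\|_p-\|\rho_n\|_p).\tag{B3}$$
Both norms are finite, since $\rho_n\le\phi$ and $\phi$ is bounded and integrable. Together, (B2) and (B3) give $\|\rho_n\|_p+\kappa_n\|\phi\|_p\le CR_{n,p}^{1/p}$. ∎

**Proof of Theorem 2.** The measure $\nu$ is finite near each $x\in\Omega$, because $\phi$ is continuous and positive at $x$ and $\int_\Omega\omega\phi=1$. By Lebesgue's differentiation theorem,
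$$\nu(B(x,h))/|B(x,h)|\to1/\psi(x)\qquad(h\to0)$$
for almost every $x\in\Omega$. Lemma B3(i), with $h=\{\psi(x)/n\}^{1/(2s+d)}$, then gives $\liminf n^\theta\rho_n^2(x)\ge c\psi(x)^\theta$. Fatou's lemma and Theorem 1 prove the first inequality.

Now assume S and $I<\infty$. Put
$$\Psi(x)=\sup_{h>0}h^{-d}\int_{\Omega\cap B(x,h)}\psi^{\theta/2}.$$
The Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb R^d)$, so $\int\Psi^2\le CI$. Let $x\in\Omega$ with $\Psi(x)<\infty$, and let $h\le1$. By S and Markov's inequality, $\psi^{\theta/2}\le2\Psi(x)/c_\Omega$ on a subset of $\Omega\cap B(x,h)$ of measure at least $c_\Omega h^d/2$.

Choose $h$ by $h^{2s+d}=\Psi(x)^{2/\theta}/n$. If $h\le1$, Lemma B3(ii) gives
$$\rho_n^2(x)\le Cn^{-\theta}\Psi^2(x).$$
If $h>1$, the same bound follows from $\rho_n\le1$. Hence $\|\rho_n\|_2^2\le CIn^{-\theta}$.

It remains to bound $\kappa_n$. For $t>0$, use $|g|\le\phi$ where $\omega<t$, and the Cauchy–Schwarz inequality elsewhere. This gives
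$$\kappa_n\le\int_{\{\omega<t\}}\phi+\Big(\frac1n\int_{\{\omega\ge t\}}\frac\phi\omega\Big)^{1/2}.\tag{B4}$$
Let $I'=\int_\Omega\phi\omega^{-\theta}\le L^{1-\theta}I$. The right side of (B4) is at most $t^\theta I'+(t^{\theta-1}I'/n)^{1/2}$. Taking $t=n^{-1/(1+\theta)}$ yields
$$\kappa_n^2=O(n^{-2\theta/(1+\theta)})=o(n^{-\theta}).$$
Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** (i) We use (B1) and assertions 1 and 2 of Theorem 5. Summing over the balls that meet $\Omega$,
$$\int\rho_n^{2+d/s}d\nu\le C\sum_i(\sup|g_i|)^{d/s}\int g_i^2d\nu\le\frac Cn\sum_i|B_i|\le\frac Cn.\tag{B5}$$
Since $2+d/s=2/\theta$ and $\theta/(1-\theta)=2s/d$, Hölder's inequality gives
$$\int_\Omega\rho_n^2\le\Big(\int\rho_n^{2/\theta}d\nu\Big)^\theta\Big(\int_\Omega\psi^{2s/d}\Big)^{1-\theta}.$$
Now apply Theorem 1 and Remark 1(ii).

(ii) Let $\bar w=2^{\lceil\log_2w\rceil}$, $S_l=2^{4sl/d}$ and $\Lambda_l=2^lS_l$ for $l\ge1$. The function $\bar w$ tends to zero at the origin, and $\bar w^{-2s/d}$ is not integrable there. So we can choose disjoint compact intervals $K_l\subset(0,1)$ with
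$$\int_{K_l}\bar w^{-2s/d}=S_l,\qquad \Lambda_l\bar w^{2s/d}\le1\ \text{ on }K_l.$$
Up to finitely many points, $K_l$ is a finite union of open intervals on which $\bar w$ is constant. On such an interval, with $\bar w=u$, put
$$h=(n_l\Lambda_l)^{-1/(2s+d)}u^{-1/d},$$
and cut out as many disjoint subintervals $J$ of length $\Lambda_lu^{2s/d}h^d$ as possible. Write $h_J$ for the value of $h$ attached to $J$. Choose $n_l\ge l$ so large that all $h_J\le1$ and at least half of each interval of constancy is used.

At stage $l$ we then have
$$|J|\le h_J^d,\qquad n_lh_J^{2s}\int_Jw\le1,\qquad\sum_Jh_J^d\le\frac{S_l}{\Lambda_l}=2^{-l},$$
and
$$\sum_Jh_J^{2s}|J|\ge\tfrac12(n_l\Lambda_l)^{-\theta}S_l=\tfrac12\,2^{l\theta}n_l^{-\theta}.$$

The cubes of side $3h_J$, taken over all stages, have finite total volume. They can be placed with disjoint interiors in a bounded set: round their sides up to powers of two, and insert them in decreasing order into one large dyadic cube.

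At the center of each cube put a cube of volume $|J|$. On it define $\omega$ by transferring $w|_J$ affinely along the first coordinate. Let $A\subset(0,1)$ be the set not covered by any $J$. Add a translate of $A\times(0,1)^{d-1}$ outside the large cube, carrying $w|_A$ in the same way. The union $\Omega$ of the central cubes and this last set is bounded and has measure one, and $\omega$ is equimeasurable with $w$.

If $x$ lies in the central cube belonging to $J$, then $B(x,h_J)$ meets no other part of $\Omega$. Lemma B3(i) gives $\rho_{n_l}(x)\ge ch_J^s$ for every $J$ of stage $l$. By Theorem 1,
$$n_l^\theta R_{n_l,2}\ge c\,2^{l\theta}\to\infty.\qquad∎$$

**Proof of Theorem 4.** Existence and continuity of $G_x^P$ follow as in Lemma B1. The same comparison argument gives, for $\|g\|_{C^s}\le1$,
$$\Big|g(x)-n\int G_x^Pg\,dP\Big|\le\rho_n^P(x).$$
We also have $\sup|G_x^P|\le\rho_n^P(x)$ and $n\int(G_x^P)^2dP\le\rho_n^P(x)^2$. Hence
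$$nE|G_x^P(Y_1)U_1|^k\le C_k\rho_n^P(x)^k\qquad\text{for every real }k\ge2.$$
Rosenthal's inequality gives $E|\hat g(x)-g(x)|^p\le C\rho_n^P(x)^p$. Integrating against $Q$ proves the upper bound.

For the lower bound, apply Theorem 5, with $\bar r=1$, to the solid set
$$\Big\{g:\ \|g\|_{C^s}\le1,\ n\int g^2dP\le1\Big\}.$$
All finite sums $(2M)^{-1}\sum_i\tau_ig_i$ with signs $\tau_i$ lie in the unit ball of $C^s$. Changing one sign gives a Kullback–Leibler divergence of $n\int g_i^2dP/(2M^2)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Pairing sign vectors and using the bounded overlap, as in the proof of Theorem 1, we bound the minimax risk below by
$$c\sum_i\int|g_i|^pdQ\ge c\int(\rho_n^P)^pdQ.$$
The last assertion is (B5) with $P$ in place of $\nu$. ∎
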